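# Hiding the Row Space of a Tall Matrix by Revealing True Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelner, Li, Liu, Sidford and Tian showed how to complete a rank-$r$, $\mu$-incoherent matrix in nearly-linear time in the *semi-random model*, where each entry is revealed independently with an unknown probability of at least $p$. For an $m\times n$ matrix with $m\ge n$, their rate is $p=\mathrm{poly}(r,\mu,\log m)/n$. Under uniform sampling, the row space of a well-conditioned tall matrix can be estimated at the far smaller rate $p\approx(mn)^{-1/2}$. We show that this improvement is in general impossible in the semi-random model, even without noise.

For fixed rank and accuracy, a fixed sufficiently large $\mu$, and $m\gg n\log n$, we prove that the semi-random threshold for estimating the row space is
$$\max\left\{(mn)^{-1/2},\ n^{-1}m^{-1/(r+1)}\right\},$$
up to constants and a factor $\sqrt{\log n}$ in the first term. The upper bound is attained in polynomial time. When $r\ge2$ and $m=n^\alpha$ with $\alpha>\frac{r+1}{r-1}$, additional true entries therefore raise the threshold polynomially. When $\log^2m\lesssim r\lesssim\sqrt n$ and $p\le c/n$, no estimator beats a random subspace by more than a constant factor in the worst case.

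## 1 Introduction

Can correct data make an estimation problem harder? For matrix completion, the evidence has been reassuring. In the semi-random model of Cheng and Ge [5], entry $(i,j)$ is revealed with an unknown probability $p_{ij}\ge p$, so the learner receives a uniform sample mixed with further true entries. Exact recovery by nuclear norm minimization is unaffected by these entries. Kelner, Li, Liu, Sidford and Tian [9] showed that a nearly-linear time algorithm can tolerate them too, at the uniform sampling rate up to a factor $\mathrm{poly}(r,\mu,\log m)$.

In this paper, we ask how far this robustness extends for a tall matrix $\mathbf M\in\mathbb R^{m\times n}$. Appendix A of [9] treats such matrices by making about $m/n$ copies of each column. After accounting for the copies, the rate is $p=\mathrm{poly}(r,\mu,\log m)/n$. Under uniform sampling, however, tall matrices have two thresholds.

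- **Completing the matrix** requires $p\gtrsim1/n$, since otherwise most rows are empty.
- **Estimating the row space** requires only $p\approx(mn)^{-1/2}$ for well-conditioned matrices [3, 13]. This saving underlies spectral tensor completion [13] and one-sided matrix completion [4, 15].

The room for a polynomial improvement in the dimensions thus lies in the second task.

*Can the row space be estimated from semi-random observations at the rate that suffices for uniform ones?*

### 1.1 Our results

In general it cannot, and we determine what is possible at fixed rank. We measure a subspace $W\subseteq\mathbb R^n$ by the fraction of $\mathbf M$ that it captures:
$$\mathrm{cap}(\mathbf M,W):=\|\mathbf M\boldsymbol\Pi_W\|_{\rm F}^2/\|\mathbf M\|_{\rm F}^2 .$$
All observations are noiseless.

**Theorem 1** (see Propositions 1 and 2). *Fix $r\ge1$, $\epsilon\in(0,1)$, and $\mu\ge\mu_0(r,\epsilon)$, and let $n$ and $m/(n\log n)$ be sufficiently large. Consider finding, with probability $0.9$ on every rank-$r$, $\mu$-incoherent, $p$-semi-random instance, a subspace of dimension at most $r$ that captures a $1-\epsilon$ fraction of $\mathbf M$. For constants $c,C>0$ depending on $r,\epsilon,\mu$, this is impossible if*
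$$p\le c\max\left\{\frac1{\sqrt{mn}},\ \frac1{n\,m^{1/(r+1)}}\right\},$$
*and possible in polynomial time if*
$$p\ge C\max\left\{\sqrt{\frac{\log n}{mn}},\ \frac1{n\,m^{1/(r+1)}}\right\}.$$

The hard matrices have bounded condition number, so under uniform sampling they are handled at rate $O(\log^2m/\sqrt{mn})$ by [3]. For $r\ge2$ and $m=n^\alpha$ with $\alpha>\frac{r+1}{r-1}$, the second term dominates polynomially and Theorem 1 is tight up to constants. For example, a rank-$5$ matrix of size $n^3\times n$ has threshold $\widetilde\Theta(n^{-2})$ under uniform sampling and $\Theta(n^{-3/2})$ under semi-random sampling.

The algorithm of [9] may return a matrix of rank larger than $r$. At polylogarithmic rank, we show that this freedom does not help, and the polynomial saving from tallness disappears.

**Theorem 2** (see Proposition 3). *There are absolute constants $c,C>0$ such that the following holds when $r\ge C\log^2m$, $m\ge n\ge Cr^2$, and $p\le c/n$. For every estimator with output dimension at most $Q\ge1$, there is a rank-$r$, $p$-semi-random instance, with incoherence and condition number at most $C$, on which $\mathbb E\,\mathrm{cap}(\mathbf M,W)\le CQ/n$.*

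A random $Q$-dimensional subspace captures $Q/n$ in expectation. In this range of ranks, the rate of [9] is therefore optimal up to its $\mathrm{poly}(r,\mu,\log m)$ factor, even for finding a subspace that is merely correlated with the rows. Proposition 3 also shows that the constant $C$ in Theorem 1 must grow exponentially with $r$. Under uniform sampling, the dependence is polynomial.

Our lower bounds are information-theoretic and use the same oblivious adversary as [9]. They concern tall matrices and do not address the $\mathrm{poly}(r)$ factor for square ones. Our algorithm is polynomial only for fixed $r,\mu,\epsilon$, and we do not claim nearly-linear time.

### 1.2 Our techniques

Below $p=1/n$, uniform sampling identifies the row space through correlations between entries in the same row. We build adversaries that cancel these correlations exactly. The difficulty is that the adversary moves first: the uniform sample also falls on the rows used for cancellation, which creates new correlations. We resolve this by an induction over the subsets of a row.

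The algorithm uses only constraints that additional true entries cannot invalidate. Pairs of entries yield a graph coloring problem whose solution clusters the columns. Tuples of $r+1$ entries then determine the approximate linear relations between clusters, by Helly's theorem. These two steps give the two terms in Theorem 1.

### 1.3 Related work

**Row space estimation.** Montanari and Sun [13] and Cai, Li, Chi, Poor and Chen [3] analyze spectral methods under uniform sampling. For condition number $\kappa$ and $n\ge\mathrm{poly}(r,\mu,\kappa,1/\epsilon)$, Theorem 1 of [3] captures a $1-\epsilon$ fraction at rate $\mathrm{poly}(r,\mu,\kappa,1/\epsilon)\log^2m/\sqrt{mn}$. The barrier at $(mn)^{-1/2}$ also appears in [3]. We include a short proof for our loss function. The works [4, 15] treat a constant number of uniform entries per row, and [16] treats heterogeneous patterns that are independent of the data.

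The algebraic role of $r+1$ entries per row is well known [14]. Cao, Liang and Valiant [4] observe that a few entries per row can be fitted by any generic row space, and that randomness of the mask is what excludes these fits. Our lower bounds keep an independent uniform sample inside the mask and still make the alternatives statistically indistinguishable.

**Semi-random models.** These models originate in [2, 6]. The closest separation we know is due to Moitra, Perry and Wein [12], who show that a monotone adversary shifts the threshold for weak community recovery. That shift is by a constant factor, and the adversary sees the random graph. Adaptive insertion of correctly labeled examples is studied in [10], and selection bias from data missing not at random in [11].

Our clustering step combines the coloring relaxation of [8] with the use of Grothendieck's inequality in [7]. Cleaning a set by deleting a matching appears in [6], and we follow [9] in discarding a few columns to obtain entrywise control on the rest.

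## 2 Technical overview

Write $\lambda:=pn$ for the expected number of uniformly sampled entries in a row, and think of $\lambda\ll1$.

**Exchanging observations.** Take several mutually orthogonal candidate row spaces, each able to reproduce any $r$ coordinates of a vector from another. Whenever one candidate produces an observation on a set $S$, we give every other candidate a rare row with the same values on $S$, and force $S$ to be revealed in that row. Uniform entries landing on the new rows create discrepancies only on larger sets. We can thus cancel all discrepancies through size $r$. Larger sets occur with probability $O(\lambda^{r+1})$, so they are not seen when $m\lambda^{r+1}\ll1$.

**Hiding column signs.** For Theorem 2, we need exponentially many candidates and absolute bounds on incoherence. We arrange that the values on almost every revealed set are independent centered Gaussians, although the row lies in an $r$-dimensional space. Such observations carry no information about the signs of the columns. Inclusion–exclusion prescribes the adversary's weights. We make these weights nonnegative by letting the Gaussian variance increase slowly with $|S|$.

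**Clustering and Helly's theorem.** Two columns that differ noticeably in some revealed row cannot have nearby factor vectors. The resulting conflict graph has a coloring with constantly many colors, whatever the adversary reveals. A semidefinite program and a cleaning step give constantly many clusters of nearly identical columns. If a candidate row space fails to fit a row, then $r+1$ clusters witness the failure. The row reveals such a witness with probability $\Omega(\lambda^{r+1})$.

## 3 Preliminaries

We write $\boldsymbol\Pi_V$ for the orthogonal projection onto $V$, and $\|x\|$ for the Euclidean norm of a vector. For a finite measure $h$ on $\mathbb R^n$, we write $\|h\|$ for its total mass and $h|_S$ for its marginal on the coordinates $S$. Throughout, $\lambda=pn$ and $s=|S|$.

**Definition 1** (Incoherence). An $r$-dimensional subspace $V\subseteq\mathbb R^d$ is *$\mu$-incoherent* if $\|\boldsymbol\Pi_Ve_i\|^2\le\mu r/d$ for all $i$. A matrix is $\mu$-incoherent if its row and column spaces are. Its *condition number* is the ratio of its largest and smallest nonzero singular values.

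**Definition 2** (Semi-random instance). A *$p$-semi-random instance* consists of a matrix $\mathbf M$ and numbers $p_{ij}\in[p,1]$. Each entry is revealed independently with probability $p_{ij}$. An estimator, possibly randomized, sees the revealed positions and values and returns a subspace $W$. It does not know the $p_{ij}$.

Our hard instances have $p_{ij}\in\{p,1\}$. If $\mathbf M$ has rank $r$, row space $V$, and condition number $\kappa$, then $\mathbf M=\mathbf M\boldsymbol\Pi_V$ gives
$$\mathrm{cap}(\mathbf M,W)\le\|\boldsymbol\Pi_V\boldsymbol\Pi_W\|_{\rm op}^2\le\mathrm{Tr}(\boldsymbol\Pi_V\boldsymbol\Pi_W),\qquad \mathrm{cap}(\mathbf M,W)\le\frac{\kappa^2}{r}\mathrm{Tr}(\boldsymbol\Pi_V\boldsymbol\Pi_W).\tag{1}$$
For running times, we count arithmetic operations and treat convex programs as solved exactly in polynomial time.

## 4 Outline of proofs of Theorems 1 and 2

The theorems follow from three components, proved in Appendices B, C and D respectively. The first is the lower bound at fixed rank.

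**Proposition 1.** *For integers $r,Q\ge1$ and $\eta\in(0,1)$, there are $c,\mu_0,\kappa_0,n_0>0$ with the following property. Let $m\ge n\ge n_0$ and*
$$p\le c\max\{(mn)^{-1/2},\,n^{-1}m^{-1/(r+1)}\}.$$
*Every estimator with output dimension at most $Q$ has $\mathbb E\,\mathrm{cap}(\mathbf M,W)\le\eta$ on some rank-$r$, $\mu_0$-incoherent, $p$-semi-random instance of condition number at most $\kappa_0$.*

The second is the algorithm, which needs no bound on the condition number.

**Proposition 2.** *Let $\epsilon\in(0,1)$ and $\Gamma:=(2\mu r/\epsilon)^{Cr}$ for a sufficiently large absolute constant $C$. Suppose $n\ge\Gamma$, $m\ge\Gamma n\log n$, and*
$$p\ge\Gamma\max\left\{\sqrt{\log n/(mn)},\ n^{-1}m^{-1/(r+1)}\right\}.$$
*There is an algorithm running in time $e^\Gamma\mathrm{poly}(m)$ that, on any rank-$r$, $\mu$-incoherent, $p$-semi-random instance, returns $W$ with $\dim W\le r$ and $\mathrm{cap}(\mathbf M,W)\ge1-\epsilon$ with probability at least $0.9$. If $\dim W\le\Gamma$ is allowed, then $p\ge\Gamma/\sqrt{mn}$ suffices.*

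The third is a lower bound with absolute constants.

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $r,Q\ge1$ and $k\ge2$ be integers, $m\ge n\ge Cr^2$, and $\lambda\le c$. Every estimator with output dimension at most $Q$ satisfies*
$$\mathbb E\,\mathrm{cap}(\mathbf M,W)\le C\left(\frac Qn+p^2mn\left((C\lambda)^{k-1}+e^{-cr/k}\right)\right)\tag{2}$$
*on some rank-$r$, $C$-incoherent, $p$-semi-random instance of condition number at most $C$.*

*Proof of Theorem 1.* Combine Proposition 2 with Proposition 1 for $Q=r$ and $\eta=(1-\epsilon)/2$. $\square$

*Proof of Theorem 2.* Take $k=\lceil\sqrt r\rceil$ in (2). When $\lambda$ is below a small enough constant and $r/\log^2m$ is above a large enough one, both $(C\lambda)^{k-1}$ and $e^{-cr/k}$ are at most $1/m$. Since $p^2mn\le m/n$, the bound is $O(Q/n)$. $\square$

**Remark 1.** Take $k=2$ in (2), fix $r$, and let $n$ and $m/n$ tend to infinity with $Q=o(n)$. At rate $p=e^{cr/8}/\sqrt{mn}$, the bound is $Ce^{-cr/4}+o(1)$. Hence, for fixed $\epsilon$ and a large constant $\mu$, the factor $\Gamma=e^{O(r\log r)}$ in the rates of Proposition 2 cannot be replaced by $e^{o(r)}$ in the version with larger output dimension. The same holds for the rate in Theorem 1. Indeed, choose $m=\lceil n^{1+1/r}\rceil$ with $n=\lceil e^{r^3}\rceil$ and let $r\to\infty$. The first term of that rate dominates, $\sqrt{\log n}=\mathrm{poly}(r)$, and (2) at $p=e^{cr/8}/\sqrt{mn}$ tends to zero.

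## A Additional preliminaries

**Row laws.** A *row law* is a distribution on pairs $(A,y)$ with $A\subseteq[n]$ and $y\in\mathbb R^n$. It generates a random instance from $m$ independent pairs $(A_i,y_i)$. Row $i$ of $\mathbf M$ is $y_i$, and $p_{ij}$ equals $1$ for $j\in A_i$ and $p$ otherwise. The instance is fixed before any entries are sampled.

For $b\ge2$, a *$b$-family* is a collection of nonnegative measures $(h_A)_{A\subseteq[n]}$ on $\mathbb R^n$ with $\|h_\emptyset\|=1$ and $\|h_A\|\le|A|!\,b^{|A|}$. Its row law is $Z^{-1}p^{|A|}h_A(\mathrm dy)$, where $Z$ is the normalizing constant.

**Lemma 1.** *If $b\lambda\le\frac12$, then $1\le Z\le2$. On the event that the revealed set of a row is $S$, the row has subprobability law*
$$Z^{-1}p^s(1-p)^{n-s}\sum_{A\subseteq S}h_A.\tag{3}$$
*This event has probability at most $2s!(bp)^s$. Hence exactly $s$ entries are revealed with probability at most $2(b\lambda)^s$.*

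*Proof.* We have $1\le Z\le\sum_a\binom na a!(bp)^a\le\sum_a(b\lambda)^a\le2$. Given $A\subseteq S$, the revealed set equals $S$ with probability $p^{s-|A|}(1-p)^{n-s}$, which proves (3). Finally, $\sum_a\binom sa a!\,b^a\le e^{1/b}s!\,b^s\le2s!\,b^s$. $\square$

**Lemma 2.** *Let $\mathbf B\in\mathbb R^{n\times r}$ have rank $r$ and condition number at most $2$. Suppose a row law has $y=\mathbf Bu$, where $\|u\|^2\le\Lambda r$ and $\Lambda^{-1}\mathbf I\preceq\mathbb Euu^\top\preceq\Lambda\mathbf I$. If $m\ge8\Lambda^4r^2$, then with probability at least $\frac12$ the instance is* regular*: it has row space $\mathrm{span}(\mathbf B)$, a $2\Lambda^2$-incoherent column space, and condition number at most $4\Lambda$.*

*Proof.* Let $\widehat{\boldsymbol\Sigma}:=\frac1m\sum_iu_iu_i^\top$. Then $\mathbb E\|\widehat{\boldsymbol\Sigma}-\mathbb Euu^\top\|_{\rm F}^2\le\Lambda^2r^2/m$. By Markov's inequality, the deviation is at most $\frac1{2\Lambda}$ with probability at least $\frac12$. In that case $\frac1{2\Lambda}\mathbf I\preceq\widehat{\boldsymbol\Sigma}\preceq2\Lambda\mathbf I$, which gives the row space and condition number. Row $i$ has leverage $u_i^\top\widehat{\boldsymbol\Sigma}^{-1}u_i/m\le2\Lambda^2r/m$. $\square$

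Consequently, if a nonnegative quantity has expectation at most $x$ on the random instance, it has expectation at most $2x$ on some fixed regular instance.

**Sign symmetry.** For a row law, let $\nu_S$ be the subprobability law of $y_S$ on the event that the revealed set is $S$. Let $\nu_S^{\rm sym}$ be the minimum, as measures, of its $2^s$ images under coordinate sign changes. Define the *leakage*
$$\tau:=\sum_S|S|\cdot\|\nu_S-\nu_S^{\rm sym}\|.$$

**Lemma 3.** *Consider a row law with leakage $\tau$, supported on an $r$-dimensional $\mu$-incoherent subspace $V$. Multiply its random matrix on the right by an independent uniform diagonal sign matrix $\mathbf D$. Every estimator with output dimension at most $Q$ satisfies*
$$\mathbb E\,\mathrm{Tr}(\boldsymbol\Pi_{\mathbf DV}\boldsymbol\Pi_W)\le\frac{\mu r}{n}(Q+m\tau).$$

*Proof.* We can generate each row's observation as follows. Choose $S$ and one of the components $\nu_S^{\rm sym}$ and $\nu_S-\nu_S^{\rm sym}$, according to their masses. Draw values from that component and multiply them by the signs in $\mathbf D$. For the first component, this multiplication does not change the law.

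Let $J$ be the union of the sets $S$ over rows using the second component, so $\mathbb E|J|\le m\tau$. Conditional on $J$, the signs in $J$, and $W$, the remaining signs are independent and uniform. The conditional expectation of $\boldsymbol\Pi_{\mathbf DV}=\mathbf D\boldsymbol\Pi_V\mathbf D$ thus consists of a positive semidefinite block on $J\times J$, of trace at most $|J|\mu r/n$, and diagonal entries at most $\mu r/n$ elsewhere. Its inner product with $\boldsymbol\Pi_W$ is at most $(|J|+Q)\mu r/n$. $\square$

Multiplication by $\mathbf D$ preserves rank, incoherence, and condition number.

## B Exchanging observations

In this section, we prove Proposition 1. Let $K:=\lceil4Q/\eta\rceil$ and $q:=Kr$.

**Candidate row spaces.** Fix an orthogonal $q\times q$ matrix all of whose $r\times r$ minors are nonzero. A Haar-random matrix has this property almost surely. Split it into $K$ blocks of $r$ columns. Form $\mathbf B_k\in\mathbb R^{n\times r}$ by stacking $\lfloor n/q\rfloor$ copies of block $k$ and padding with zero rows. Each coordinate outside the padding has a *type* in $[q]$.

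Each $\mathbf B_k$ has condition number $1$. The spaces $V_k:=\mathrm{span}(\mathbf B_k)$ are mutually orthogonal, and they are $2K$-incoherent because their leverages are at most $1/\lfloor n/q\rfloor$.

For $|S|\le r$, choose $r$ types that include all types occurring in $S$. For $y\in V_1+\dots+V_K$, let $\Phi_S^k(y)$ be the unique vector in $V_k$ that agrees with $y$ on these types. It agrees with $y$ on $S$. The maps $\Phi^k_S$ are induced by a fixed finite set of linear maps on $\mathbb R^q$, so their norms are bounded in terms of $r$ and $K$.

**Lemma 4.** *If $\lambda\le\frac1{4K}$, there are row laws on $V_1,\dots,V_K$ whose single-row observations are pairwise within total variation distance $4(2K\lambda)^{r+1}$. Each satisfies the moment and norm conditions of Lemma 2 with $\Lambda$ depending only on $r$ and $K$.*

*Proof.* Let $h_\emptyset^k$ be the law of $\mathbf B_ku$ for uniform $u\in\{\pm1\}^r$. For $1\le|S|\le r$, define inductively
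$$g_S^k:=\sum_{A\subsetneq S}h_A^k,\qquad h_S^k:=\sum_{l\ne k}(\Phi_S^k)_*\,g_S^l,$$
where the subscript $*$ denotes pushforward. Set $h_S^k:=0$ for larger $S$.

The mass $w_s:=\|h_S^k\|$ depends only on $s$. By induction,
$$w_s\le K\sum_{a<s}\binom sa a!(2K)^a\le s!(2K)^s\cdot K\left(e^{1/(2K)}-1\right)\le s!(2K)^s.$$
We therefore have $K$ different $2K$-families with the same normalizing constant. Since $\Phi_S^k$ preserves the coordinates in $S$, for $1\le s\le r$ we have
$$\sum_{A\subseteq S}h_A^k|_S=g_S^k|_S+\sum_{l\ne k}g_S^l|_S=\sum_{l}g_S^l|_S .$$
The right-hand side does not depend on $k$. By (3), the observation laws agree on all revealed sets of size at most $r$, including the empty set. By Lemma 1, larger sets have total probability at most $\sum_{s>r}2(2K\lambda)^s\le4(2K\lambda)^{r+1}$.

Every row arises from some $\mathbf B_lu$ with $u\in\{\pm1\}^r$ by at most $r$ of the maps $\Phi$. Its coefficient vector is thus bounded in terms of $r$ and $K$. Finally, $A=\emptyset$ has probability at least $\frac12$, so $\mathbb Euu^\top\succeq\frac12\mathbf I$. $\square$

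*Proof of Proposition 1.* First suppose $\lambda\le cm^{-1/(r+1)}$. For small $c$, Lemma 4 shows that the $K$ laws of the entire data set are pairwise within total variation distance $4m(2K\lambda)^{r+1}\le\eta/4$.

Let $a_k(W):=\|\boldsymbol\Pi_{V_k}\boldsymbol\Pi_W\|_{\rm op}^2\in[0,1]$. Orthogonality gives $\sum_ka_k(W)\le\dim W\le Q$, so some $k$ has $\mathbb E\,a_k(W)\le Q/K\le\eta/4$ under the first law. Under the $k$th law, this expectation is at most $\eta/2$. Lemma 2 and (1) give the required instance.

Now suppose $p\le c/\sqrt{mn}$. Use the row law with $A=\emptyset$ and $y\sim h_\emptyset^1$. It is invariant under $y\mapsto-y$, so singletons contribute no leakage. Hence $\tau\le\mathbb E[|S|(|S|-1)]\le\lambda^2$. Lemma 3 bounds the expected trace by $2Kr(Q/n+c^2)$, which is at most $\eta/2$ for small $c$ and large $n_0$. Lemma 2 and (1) again finish the proof. $\square$

## C Semi-random row space recovery

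In this section, we prove Proposition 2. Set
$$R:=3\mu r,\qquad\delta:=\frac{\epsilon}{1000R^4},\qquad q:=\left\lceil(13R^2/\delta)^r\right\rceil,\qquad\ell:=\left\lceil\frac{\delta n}{4q}\right\rceil .$$
By its definition, $\Gamma$ can be taken to exceed any fixed power of $q/\delta$. In particular, $\delta\ell\ge1$. The algorithm assigns each row independently and uniformly to one of four batches $I_0,\dots,I_3$. Each step uses a new batch, and we analyze it conditional on the preceding steps.

### C.1 Normalization

By the singular value decomposition, $\mathbf M_{ij}=\langle u_i,v_j\rangle$ with $\frac1m\sum_iu_iu_i^\top=\mathbf I_r$. Let $\rho:=\|\mathbf M\|_{\rm F}/\sqrt{mn}$. Incoherence gives $\|u_i\|^2\le\mu r$ and $\|v_j\|^2\le\mu r\rho^2$.

For a batch $I$, we have $\mathbb E\|\frac1m\sum_{i\in I}u_iu_i^\top-\frac14\mathbf I\|_{\rm F}^2\le(\mu r)^2/m$. So with probability $0.99$, every batch satisfies
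$$\frac1m\sum_{i\in I}u_iu_i^\top\succeq\frac15\mathbf I.\tag{4}$$
Since $\frac15-\frac19>\frac1{12}$, this implies that for every $x\in\mathbb R^r$,
$$\left|\left\{i\in I:|\langle u_i,x\rangle|\ge\|x\|/3\right\}\right|\ge\frac m{12\mu r}=\frac m{4R}.\tag{5}$$
Similarly, at least $mn/(12\mu^2r^2)$ entries in batch $I_0$ have magnitude at least $\rho/3$. With probability $0.99$, one of them is revealed. The largest revealed magnitude in $I_0$ then lies in $[\rho/3,\mu r\rho]$. The algorithm divides all entries by this number, after which
$$\|u_i\|,\ \|v_j\|,\ |\mathbf M_{ij}|\le R,\qquad\|\mathbf M\|_{\rm F}^2\ge mn/R^2.\tag{6}$$

### C.2 Clustering columns

Join columns $j,j'$ by an edge if some row of $I_1$ reveals both, with values differing by more than $\delta/3$. The algorithm finds a symmetric matrix $\mathbf X$ satisfying
$$\mathbf X\succeq\tfrac1q\mathbf 1\mathbf 1^\top,\qquad\mathbf X_{jj}=1,\qquad\mathbf X_{jj'}\ge0,\qquad\mathbf X_{jj'}=0\text{ on edges}.\tag{7}$$
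This program is always feasible. Indeed, the radius-$R$ ball in $\mathbb R^r$ has a partition into at most $q$ cells of diameter at most $\delta/(3R)$. Columns whose vectors $v_j$ share a cell are never adjacent. The indicator matrix of sharing a cell satisfies (7), with the first constraint following from Cauchy–Schwarz.

Call a pair $j,j'$ *far* if $\|v_j-v_{j'}\|>\delta$.

**Lemma 5.** *Suppose $p\ge\Gamma/\sqrt{mn}$. With probability $0.99$, every solution of (7) has $\sum_{j,j'\text{ far}}\mathbf X_{jj'}\le\zeta n^2$, where $\zeta:=10^{-5}(\delta/q)^4$.*

*Proof.* Couple the observations so that they contain a uniform sample of rate $p$, with set $T_i$ in row $i$. Let $\mathbf N_{jj'}$ count the rows $i\in I_1$ with $j,j'\in T_i$ and $|\mathbf M_{ij}-\mathbf M_{ij'}|>\delta/3$. Then $\langle\mathbf N,\mathbf X\rangle=0$. By (5), $\mathbb E\mathbf N_{jj'}\ge p^2m/(4R)$ for far pairs.

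Grothendieck's inequality gives $|\langle\mathbf A,\mathbf X\rangle|\le2\max_{x,z\in\{\pm1\}^n}x^\top\mathbf Az$ for every $\mathbf A$ and every positive semidefinite $\mathbf X$ with unit diagonal. Therefore
$$\frac{p^2m}{4R}\sum_{j,j'\text{ far}}\mathbf X_{jj'}\le\langle\mathbb E\mathbf N-\mathbf N,\mathbf X\rangle\le2Y,\qquad Y:=\max_{x,z\in\{\pm1\}^n}x^\top(\mathbf N-\mathbb E\mathbf N)z.$$
Row $i$ contributes at most $t_i:=|T_i|(|T_i|-1)$ in magnitude to $x^\top\mathbf Nz$, and $\mathbb Et_i^2\le\lambda^4+4\lambda^3+2\lambda^2\le4(\lambda^2+\lambda^4)$. Symmetrizing over the independent rows and bounding the maximum of $4^n$ subgaussian sums gives
$$\mathbb EY\le2\sqrt{2\log(4^n)}\Big(\sum_i\mathbb Et_i^2\Big)^{1/2}\le7\sqrt{mn}\,(\lambda+\lambda^2).$$
Thus the expected supremum of $\sum_{j,j'\text{ far}}\mathbf X_{jj'}$ over solutions is at most
$$56Rn^2\left(\frac1{p\sqrt{mn}}+\sqrt{\frac nm}\right)\le\frac{\zeta n^2}{100}.$$
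Markov's inequality concludes the proof. $\square$

We round $\mathbf X$ as follows. While the set $U$ of unclustered columns has $|U|>\delta n$:

1. Choose a *pivot* $a$ uniformly among the columns of $U$ with $\sum_{j\in U}\mathbf X_{aj}\ge|U|/(2q)$.
2. Form a cluster from any $\ell$ columns $j\in U$ with $\mathbf X_{aj}\ge1/(4q)$.

By (7), the entries of $\mathbf X$ lie in $[0,1]$ and sum to at least $|U|^2/q$ on $U\times U$. Hence there are at least $|U|/(2q)$ possible pivots, and each has at least $|U|/(4q)$ eligible columns, so both steps are possible. We obtain disjoint clusters $J_1,\dots,J_L$ with pivots $a_1,\dots,a_L$, where $L\le4q/\delta$.

Call a clustered column *stray* if it is far from its pivot, and *near* otherwise.

**Lemma 6.** *Under the conclusion of Lemma 5, with probability $0.99$ there are at most $\delta\ell$ stray columns in total. In that case, the span of the cluster indicator vectors captures a $1-\epsilon$ fraction of $\mathbf M$.*

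*Proof.* Conditional on earlier choices, a new cluster has at most $\frac{2q}{\delta n}\cdot4q\cdot\zeta n^2$ stray columns in expectation. The expected total is at most $32q^3\zeta n/\delta^2\le\delta\ell/100$, which proves the first claim.

For the second, replace each clustered column by its pivot column and each other column by zero. The resulting rows lie in the stated span. The squared error is at most $mn(\delta^2+4R^2\delta+R^2\delta)$, which is at most $\epsilon\|\mathbf M\|_{\rm F}^2$ by (6). $\square$

Since $L\le\Gamma$, this proves the last sentence of Proposition 2.

### C.3 Cleaning the clusters

From now on, we assume the full lower bound on $p$. A row reveals an entry in any fixed set of at least $\delta\ell$ columns with probability at least $\pi:=\frac12\min\{1,p\delta\ell\}$. With $\theta:=\delta^2/(8q)\le2^{-r-1}$, we have $\pi\ge\min\{\frac12,\theta pn\}$. Our assumptions imply $pm\ge\Gamma\log n$, and hence
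$$\pi m\ge\theta\Gamma n,\qquad p\pi m\ge\theta\Gamma\log n,\qquad\pi^{r+1}m\ge\theta\Gamma.\tag{8}$$

Say that two columns *conflict* if some row of $I_2$ reveals both, with values differing by more than $2R\delta$. Process each cluster $J_c$ in order of column index, maintaining an initially empty pool. If the arriving column conflicts with a member of the pool, discard it together with the first such member. Otherwise, add it to the pool. Let $J'_c$ be the final pool with the first $\lceil3\delta\ell\rceil$ columns of $J_c$ removed.

**Lemma 7.** *We have $|J'_c|\ge(1-6\delta)\ell$. With probability $0.99$,*
$$|\mathbf M_{ij}-\mathbf M_{ia_c}|\le9R^2\delta\qquad\text{for all }c\in[L],\ j\in J'_c,\ i\in[m].\tag{9}$$

*Proof.* Two near columns in a cluster never conflict. Every discarded pair thus contains a stray column, so there are at most $\delta\ell$ such pairs. This gives the size bound. It also shows that after the first $\lceil3\delta\ell\rceil$ arrivals, the pool always contains at least $\delta\ell$ near columns.

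Fix a later column $j\in J_c$ with $\|v_j-v_{a_c}\|>9R\delta$. By (5), there is a set $F\subseteq I_2$ of at least $m/(4R)$ rows in which $j$ differs from $a_c$ by more than $3R\delta$. In these rows, $j$ differs from every near column of $J_c$ by more than $2R\delta$.

Let $E_j$ be the event that, for every $P\subseteq[n]\setminus\{j\}$ with $|P|\ge\delta\ell$, at least $\pi m/(8R)$ rows of $F$ reveal an entry in $P$. Chernoff and union bounds give $\Pr[E_j^{\,c}]\le2^ne^{-\pi m/(32R)}$. The event $E_j$ and the pool that $j$ meets depend only on observations in other columns. Condition on those observations, assume $E_j$, and take $P$ to be the near columns in the pool. Then $j$ avoids a conflict with probability at most $e^{-p\pi m/(8R)}$.

By (8), these two failure probabilities, summed over $j$, total at most $0.01$. So with probability $0.99$, every retained column has $\|v_j-v_{a_c}\|\le9R\delta$, which implies (9). $\square$

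### C.4 Testing candidate row spaces

Let $\mathcal N$ be a $\delta$-net of the radius-$R$ ball in $\mathbb R^r$, with $|\mathcal N|\le q$. A row $i\in I_3$ *accepts* a candidate $w=(w_1,\dots,w_L)\in\mathcal N^L$ if some $x$ with $\|x\|\le R$ satisfies
$$|\langle x,w_c\rangle-\mathbf M_{ij}|\le10R^2\delta\qquad\text{for all }c\text{ and all revealed }j\in J'_c.$$
The algorithm enumerates the candidates and selects one accepted by every row of $I_3$. It forms the $n\times r$ matrix whose $j$th row is $w_c$ for $j\in J'_c$ and zero otherwise, and returns its column span $W$. An accepted candidate exists: choose $w_c$ within $\delta$ of $v_{a_c}$, take $x=u_i$, and apply (9).

For the analysis, define the convex sets
$$K_{ic}:=\{x\in\mathbb R^r:\|x\|\le R,\ |\langle x,w_c\rangle-\mathbf M_{ia_c}|\le19R^2\delta\}.$$
Say that $w$ *fits* row $i$ if $\bigcap_cK_{ic}\ne\emptyset$. This notion does not depend on the observations in $I_3$.

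**Lemma 8.** *With probability $0.99$, every candidate accepted by all rows of $I_3$ fits all but at most $\delta m$ of them.*

*Proof.* Helly's theorem states that a finite family of convex sets in $\mathbb R^r$ with empty intersection has a subfamily of at most $r+1$ sets with empty intersection. Suppose $w$ does not fit row $i$, and take such a subfamily of the $K_{ic}$. If row $i$ reveals an entry in each corresponding $J'_c$, then it rejects $w$, because by (9) an accepting $x$ would lie in all these sets. The clusters are disjoint, so this happens with probability at least $\pi^{r+1}$.

A candidate that fails to fit more than $\delta m$ rows therefore survives with probability at most $\exp(-\delta m\pi^{r+1})\le e^{-\delta\theta\Gamma}$. A union bound over at most $q^L$ candidates concludes the proof. $\square$

*Proof of Proposition 2.* The six events above hold together with probability at least $0.9$. For a fitted row, some vector in $W$ is within $28R^2\delta$ of it on every retained column and is zero on the other columns, of which there are at most $7\delta n$. An unfitted row has squared norm at most $R^2n$. By (4) and then (6),
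$$\|\mathbf M(\mathbf I-\boldsymbol\Pi_W)\|_{\rm F}^2\le5\|\mathbf M_{I_3:}(\mathbf I-\boldsymbol\Pi_W)\|_{\rm F}^2\le5mn\left(784R^4\delta^2+8R^2\delta\right)\le\epsilon\|\mathbf M\|_{\rm F}^2.$$
The algorithm solves one semidefinite program and at most $mq^L\le me^\Gamma$ convex feasibility problems, which gives the running time. $\square$

## D Hiding column signs

In this section, we prove Proposition 3. Let $v_1,\dots,v_n\in\mathbb R^r$ be unit vectors, to be chosen later, and let $\mathbf B$ have these rows. Write $y=\mathbf Bu$, and let $\mathbf G_S$ be the Gram matrix of $(v_j)_{j\in S}$. Call $S$ *good* if
$$|S|\le k\qquad\text{and}\qquad\|\mathbf G_S-\mathbf I\|_{\rm op}\le\beta:=\frac1{6\sqrt k}.$$
Singletons and the empty set are good, as are all subsets of a good set.

### D.1 Making the observed values independent

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. For good $S$, let $\phi_S$ be the density of $N(0,\mathbf G_S)$, which is the law of $y_S$ under $\gamma$. Let $\psi_s$ be the density of $N(0,\sigma_s^2\mathbf I_s)$, where $\sigma_s^2:=2+s/k\in[2,3]$. Define
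$$f_S(u):=\frac{\psi_s(y_S)}{\phi_S(y_S)},\qquad f_\emptyset:=1,\qquad\gamma_S:=f_S\cdot\gamma.$$
Under the probability measure $\gamma_S$, we have $y_S\sim N(0,\sigma_s^2\mathbf I)$, and the component of $u$ orthogonal to $(v_j)_{j\in S}$ remains an independent standard Gaussian. Thus $\gamma_S$ is a centered Gaussian with covariance at most $\frac3{1-\beta}\mathbf I\preceq4\mathbf I$.

**Lemma 9.** *If $S$ is good and $j\in S$, then $f_{S\setminus\{j\}}\le3f_S$ pointwise.*

*Proof.* Put $z:=y_{S\setminus\{j\}}$. Under $\phi_S$, the conditional law of $y_j$ given $z$ is $N(\langle w,z\rangle,\omega^2)$, where $\|w\|\le\beta/(1-\beta)\le2\beta$ and $\frac56\le\omega^2\le1$. Therefore
$$\frac{f_{S\setminus\{j\}}}{f_S}=\left(\frac{\sigma_s}{\sigma_{s-1}}\right)^{s-1}\frac{\sigma_s}\omega\exp\left(-\frac{\|z\|^2}2\left(\frac1{\sigma_{s-1}^2}-\frac1{\sigma_s^2}\right)-\frac{(y_j-\langle w,z\rangle)^2}{2\omega^2}+\frac{y_j^2}{2\sigma_s^2}\right).$$
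The first term in the exponent is at most $-\|z\|^2/(18k)$. The other two sum to at most
$$-\tfrac12(y_j-\langle w,z\rangle)^2+\tfrac14y_j^2\le\tfrac12\langle w,z\rangle^2\le\frac{\|z\|^2}{18k}.$$
The exponent is thus nonpositive. The prefactor is at most $(1+\frac1{2k})^{k/2}\sqrt{18/5}<3$. $\square$

For good $S$, set $g_S:=s!\,6^sf_S$, and define functions $H_S$ inductively by
$$\sum_{A\subseteq S}H_A=g_S.\tag{10}$$
Set $H_S:=0$ for all other $S$.

**Lemma 10.** *For every good $S$, we have $0\le H_S\le g_S$.*

*Proof.* Lemma 9 gives $g_{S\setminus\{j\}}\le g_S/(2s)$. Iterating, $g_A\le g_S\,(s-t)!/(s!\,2^t)$ whenever $A\subseteq S$ and $|S\setminus A|=t$. By induction on $s$,
$$0\le\sum_{A\subsetneq S}H_A\le\sum_{A\subsetneq S}g_A\le g_S\sum_{t\ge1}\frac1{t!\,2^t}\le g_S.\qquad\square$$

To control incoherence, let $\bar u:=u$ if $\|u\|^2\le40r$, and $\bar u:=0$ otherwise. Let $h_A$ be the pushforward of $H_A\cdot\gamma$ under $u\mapsto\mathbf B\bar u$. By Lemma 10, this is a $6$-family. We use its row law, and assume $\lambda\le1/200$.

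**Lemma 11.** *This row law satisfies the moment and norm conditions of Lemma 2 with $\Lambda=40$. Its leakage obeys*
$$\tau\le\sum_{S:\,|S|\ge2}2s\cdot s!(6p)^s\left(\mathbf 1\{S\text{ is not good}\}+2^se^{-r}\right).\tag{11}$$

*Proof.* Since $H_A\cdot\gamma\le|A|!\,6^{|A|}\gamma_A$ for good $A$, we have $\mathbb E\bar u\bar u^\top\preceq4\sum_a(6\lambda)^a\mathbf I\preceq8\mathbf I$. With probability at least $\frac12$, we have $A=\emptyset$ and $u\sim\gamma$. In that case, truncation removes at most $\mathbb E\|u\|^4/(40r)=(r+2)/40\le r/10$ from $\mathbb E\|u\|^2$. Rotational symmetry then gives $\mathbb E\bar u\bar u^\top\succeq0.4\,\mathbf I$.

Each $H_A$ is even, so singletons contribute no leakage. Now let $S$ be good, and let $\nu_S^0$ be the observation measure on $S$ without truncation. By (3) and (10), conditional on the revealed set being $S$, we have $u\sim\gamma_S$. Hence $\nu_S^0$ is a multiple of $N(0,\sigma_s^2\mathbf I)$ and is invariant under sign changes.

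Let $\xi_S$ be the part of $\nu_S^0$ arising from $\|u\|^2>40r$. Its mass is at most $\|\nu_S\|\Pr[\chi_r^2>10r]\le\|\nu_S\|e^{-r}$. We have $\nu_S\ge\nu_S^0-\xi_S$, so $\nu_S^{\rm sym}$ is at least $\nu_S^0$ minus the sum of the $2^s$ sign changes of $\xi_S$. Since $\|\nu_S\|=\|\nu_S^0\|$, it follows that
$$\|\nu_S-\nu_S^{\rm sym}\|\le2^se^{-r}\|\nu_S\|.$$
For sets that are not good, we use the trivial bound $\|\nu_S\|$. Lemma 1 now gives (11). $\square$

### D.2 Choosing the subspace

We use the following concentration bound.

**Fact 1** ([1]). *Let $v_1,\dots,v_s$ be independent and uniform on $\{\pm r^{-1/2}\}^r$. For a unit vector $x\in\mathbb R^s$ and $t\in(0,\frac12)$,*
$$\Pr\Big[\Big|\,\big\|\textstyle\sum_jx_jv_j\big\|^2-1\Big|>t\Big]\le2e^{-rt^2/8}.$$

*Proof of Proposition 3.* Draw $v_1,\dots,v_n$ as in Fact 1. The unit sphere in $\mathbb R^s$ has a $\frac14$-net of size at most $9^s$, and the operator norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on this net. Taking $t=\beta/2$, a fixed set of size $s\le k$ fails to be good with probability at most $2\cdot9^se^{-r/(1152k)}$. The expectation of the right-hand side of (11) is therefore at most
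$$\sum_{s\ge2}2s(6\lambda)^s\left(2\cdot9^se^{-r/(1152k)}+2^se^{-r}\right)+\sum_{s>k}2s(6\lambda)^s\le C_1\lambda^2\left(e^{-r/(1152k)}+(C_1\lambda)^{k-1}\right)\tag{12}$$
for an absolute constant $C_1$.

Also, $\mathbb E\|\frac rn\mathbf B^\top\mathbf B-\mathbf I\|_{\rm F}^2\le r^2/n$. Since $n\ge Cr^2$, Markov's inequality lets us fix vectors for which $\tau$ is at most twice (12) and $\|\frac rn\mathbf B^\top\mathbf B-\mathbf I\|_{\rm op}\le\frac12$. Then $\mathbf B$ has condition number at most $2$, and $V:=\mathrm{span}(\mathbf B)$ is $2$-incoherent.

Generate an instance from this row law and randomize its column signs. Lemma 3 gives
$$\frac1r\,\mathbb E\,\mathrm{Tr}(\boldsymbol\Pi_{\mathbf DV}\boldsymbol\Pi_W)\le\frac{2(Q+m\tau)}n.$$
By Lemmas 2 and 11, the same bound holds with an additional factor of $2$ on some fixed instance of rank $r$, incoherence at most $3200$, and condition number at most $160$. The second bound in (1), together with (12) and $m\lambda^2/n=p^2mn$, yields (2). $\square$
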